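# A Sharp Team-Independent Gain Condition for Quadratic-Programming-based Cooperative Object Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the quadratic-programming (QP) controller of Wu, Qin, Liu and Jiang for pushing a spherical object, in the case where the robots have different position gains. We ask which sets of gains work for every team, that is, for every dimension, number of robots and positively spanning set of contact directions. Tracking is understood locally, for slowly varying commands and small QP regularization. We first attach to each finite set of gains a number $\gamma$, computed from one trajectory of a piecewise-linear differential equation. Then we prove that every team tracks if $\gamma<1$, and that some team, possibly in high dimension, is unstable if $\gamma>1$. Equal gains give $\gamma=0$, however small they are. Unequal gains pass the test if each exceeds the velocity gain, and can fail it when the smallest is one sixth of the velocity gain. Finally, we prove that unequal gains can destabilize even three equally spaced robots in the plane.

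## I. Introduction

Robots that transport an object by pushing must share the required force. A common design distributes the force by optimization and leaves each robot to realize its share through a local position loop. The optimizer ignores these loops, and stability is usually secured by making them fast.

Reference [1] proposed such a design for spherical robots and a spherical object. Its proof of local tracking requires a common position gain
$$k_p>\frac{2-\delta}{1-\delta}\,N L_\phi L_f, \tag{1}$$
where $N$ is the number of robots, $\delta\in(0,1)$, and $L_\phi$ and $L_f$ are Lipschitz constants of the QP solution and the contact law. Reference [2] surveyed optimization-based control allocation. Reference [3] removed time-scale separation from feedback optimization under a dominance condition on the plant and cost. Reference [4] studied distributed pushing through fixed contacts with preassigned force weights. For linear networks, references [5], [6] gave stability certificates that hold for whole classes of interconnections.

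These results do not determine how fast pushing robots must be. The difficulty is that the QP switches between sets of active robots. If the robots respond at different speeds, a slow one may still be pushing after its share has passed to a fast one. The effect of these handovers appears to depend on the entire contact geometry.

In this paper, we show that the worst case over all geometries is decided by one number $\gamma$ that depends only on the gain ratios. For small regularization, $\gamma<1$ gives local tracking of slowly varying commands for every team, while $\gamma>1$ gives an unstable team in some dimension. The case $\gamma=1$ is left open. We also give explicit estimates of $\gamma$ and an unstable example with the three-robot geometry of [1].

The sufficiency proof uses the multiplier idea of O'Shea [7] and Zames and Falb [8], with one multiplier for all robots, as in [6]. The closest precedent for the converse is [9]. It showed that the discrete-time multiplier test becomes exact after lifting to higher dimension, by building a destabilizing nonlinearity from cyclic shifts of a dual solution. Without lifting, that test can be conservative [10]. We also use shifts, but our nonlinearity is fixed by the QP, so the team must be built instead. In addition, a single initial-value problem replaces the search for a multiplier.

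## II. Problem Formulation

We write $a_+=\max\{a,0\}$ and $a_-=(-a)_+$, componentwise for vectors. The Euclidean norm is $|\cdot|$, and $e_j$ is the $j$th coordinate vector.

### A. A Transport System with Unequal Position Gains

Let $p_i\in\mathbb R^n$, $i=1,\dots,N$, be the centers of the robots and $p_o$ the center of the object. Put $q_i=p_i-p_o$, and let $R$ be the sum of the robot and object radii. The model of [1] is
$$\dot p_i=v_i,\qquad \dot p_o=v_o,\qquad \dot v_o=f(q)=-k_f\sum_{i=1}^N (R-|q_i|)_+\frac{q_i}{|q_i|}, \tag{2}$$
with inputs $v_i$ and stiffness $k_f>0$.

The contact directions are unit vectors $l_1,\dots,l_N$ that positively span $\mathbb R^n$, so that
$$\rho=\min_{|l|=1}\max_i\, l^Tl_i>0 .$$
Let $L=[l_1,\dots,l_N]$. For a velocity command $v_c$, the controller is
$$\begin{aligned}
w&=\big(k_v(v_o-v_c)-\dot v_c\big)/k_f,\\
\phi(w)&=\operatorname*{argmin}_{r\ge0}\ \big\{\epsilon|r|^2+k_f^2|Lr-w|^2\big\},\\
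v_i&=v_o-k_{p,i}\big(q_i-l_i(R-\phi_i(w))\big),
\end{aligned}\tag{3}$$
where $\epsilon$, $k_v$ and the $k_{p,i}$ are positive.

*Remark 1.* For equal $k_{p,i}$, this is the controller of [1]. As there, rotation, friction and contact between robots are not modeled. Unlike [1], we do not require every $n$ directions to be linearly independent.

### B. Control Objective and Assumptions

**Assumption 1.** The command $v_c$ is smooth, and $|\dot v_c(t)|+|\ddot v_c(t)|\le\bar a$ for all $t\ge0$ and some $\bar a\ge0$.

Define the error
$$\chi=|v_o-v_c|+\sum_i|q_i-Rl_i| .$$
The closed loop *tracks* if there are $c_0,c_1,c_2>0$ such that, under Assumption 1 and whenever $\chi(0)+\bar a\le c_0$, the solution exists for all $t\ge0$ and satisfies
$$\chi(t)\le c_1\big(e^{-c_2t}\chi(0)+\bar a\big). \tag{4}$$
It is *unstable* if, for constant $v_c$, there are solutions with arbitrarily small $\chi(0)$ along which $\chi$ reaches $R/2$.

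Fix $R$, $k_f$ and $k_v$. Let $\mathcal K=\{\kappa_1,\dots,\kappa_J\}$ consist of distinct positive numbers. A *$\mathcal K$-team* is a choice of $n$, $N$, directions as above, and gains $k_{p,i}=\kappa_{j(i)}k_v$. We call $j(i)$ the *type* of robot $i$. The objective is to decide, from $\mathcal K$ alone, whether all $\mathcal K$-teams track. The constants in (4) may depend on the team and on $\epsilon$.

## III. Gain Condition and Main Results

### A. The Loop Gain

Consider the initial-value problem
$$\dot m=-\max_j\sigma_j,\qquad \dot\sigma_j=\kappa_j(m-\sigma_j),\qquad m(0)=1,\quad \sigma_j(0)=0, \tag{5}$$
where $j=1,\dots,J$. Define
$$g_j=\max_k\sigma_k-\sigma_j\ge0,\qquad \gamma(\mathcal K)=\max_j\int_0^\infty g_j(t)\,dt\in[0,\infty]. \tag{6}$$

*Remark 2.* System (5) is a one-dimensional velocity loop in which every type of robot receives the whole demand, but only the largest response acts. The number $\gamma$ is the accumulated shortfall of a type relative to that response.

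### B. Main Results

**Theorem 1.** Consider the system (2) with the controller (3), and let $\mathcal K$ be finite.

- **(a)** If $\gamma(\mathcal K)<1$, there is $\beta>0$, depending only on $\mathcal K$, such that every $\mathcal K$-team tracks whenever $0<\epsilon\le\beta k_f^2\rho^2$.
- **(b)** If $\gamma(\mathcal K)>1$, there are $n$, $N$ and $\rho_0,\epsilon_0>0$ with the following property. For each $\epsilon\in(0,\epsilon_0]$, some $\mathcal K$-team of $N$ robots in $\mathbb R^n$ with $\rho\ge\rho_0$ is unstable.

For the next result, define
$$\psi(a)=\frac{a-\ln(1+a)}{a^2}=\int_0^1\frac{u\,du}{1+au},\qquad a>0 .$$
This function decreases strictly from $1/2$ to $0$.

**Theorem 2.** The loop gain has the following properties.

- **(a)** If $\mathcal K$ has one element, then $\gamma=0$.
- **(b)** If $\min\mathcal K>1$ and $\psi_0=\psi(\min\mathcal K-1)$, then $\gamma\le\sqrt{\psi_0/(1-\psi_0)}<1$.
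- **(c)** For $\tau>1$,
$$\liminf_{\kappa\to\infty}\gamma(\{\kappa,1/\tau\})\ \ge\ \tau^{-1/(\tau-1)}\Big(1+e^{-\pi/\sqrt{4\tau-1}}\Big). \tag{7}$$
The right side exceeds $1$ at $\tau=6$.

Thus, for small regularization, the rule "$k_{p,i}>k_v$ for all $i$" guarantees tracking for every team, whereas "$k_{p,i}\ge k_v/6$ for all $i$" does not.

**Theorem 3.** Let $n=2$ and $N=3$, with directions $120^\circ$ apart. There are a nonempty open set of positive gain triples $(k_{p,1},k_{p,2},k_{p,3})$ and an $\epsilon_0>0$ such that the closed loop is unstable for all these triples and all $\epsilon\in(0,\epsilon_0]$.

*Remark 3.* The team in Theorem 1(b) may depend on $\epsilon$ and need not be in general position. Since $\rho_0$ is independent of $\epsilon$, part (b) rules out the conclusion of part (a). The directions in Theorem 3 satisfy all geometric hypotheses of [1].

## IV. Proofs

We first reduce the closed loop to a positively homogeneous system. We then prove the two parts of Theorem 1, followed by Theorems 2 and 3. The letters $c$ and $C$ denote positive constants that may change from line to line.

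### A. The Reduced System

Put $\bar\epsilon=\epsilon/k_f^2$. The optimality conditions of the QP say that $r=\phi(w)$ if and only if there is $y\in\mathbb R^n$ with
$$r=(L^Ty)_+,\qquad w=Lr+\bar\epsilon y. \tag{8}$$
Consequently,
$$\rho|y|\le|r|,\qquad |r|^2\le y^Tw,\qquad |w|\le(\sqrt N+\bar\epsilon/\rho)|r|. \tag{9}$$
The map $\phi$ is positively homogeneous, and it is globally Lipschitz by strong convexity.

Let $\dot s_i=k_{p,i}(\phi_i(w)-s_i)$ with $s_i(0)\ge0$. Then $s_i\ge0$ for all time, and (3) gives
$$\frac{d}{dt}\big(q_i-l_i(R-s_i)\big)=-k_{p,i}\big(q_i-l_i(R-s_i)\big). \tag{10}$$
Define $\Delta=f(q)+k_fLs$ and $d=(\Delta-\dot v_c-\ddot v_c/k_v)/k_f$. Taking $k_vt$ as the new time, we obtain
$$\dot w=-Ls+d,\qquad \dot s_i=\kappa_{j(i)}\big(\phi_i(w)-s_i\big). \tag{11}$$

If $q_i=l_i(R-s_i)$ and $0\le s_i<R$ for all $i$, then $\Delta=0$. Hence, for constant $v_c$, a solution of (11) with $d=0$ and $s\ge0$ gives an exact solution of (2)–(3) while $\max_i s_i<R$. Positive multiples of such a solution also solve (11). To prove instability, it therefore suffices to find one with $s$ unbounded.

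### B. Proof of Theorem 1(a)

Let $P_j$ denote convolution with $\kappa_je^{-\kappa_jt}$, $t\ge0$. Then $\sigma_j=P_jm$ and $g_j=-\dot m-\sigma_j$. The pair $(m,\sigma_1)$ solves
$$\dot m=-\sigma_1-g_1,\qquad \dot\sigma_1=\kappa_1(m-\sigma_1),$$
which is an exponentially stable linear system with integrable input. Thus $m\in L^1\cap L^\infty$ and $\dot m\in L^1$. Set
$$\beta=\frac{1-\gamma}{2\|\dot m\|_1}.$$

First take $d=0$ and an arbitrary initial value of $X=(w,s)$. Let $r(t)$ and $y(t)$ be given by (8). Then
$$\dot w=-\sum_i l_iP_{j(i)}r_i+d_0,\qquad d_0=-\sum_i l_ie^{-\kappa_{j(i)}t}s_i(0).$$
Convolve this equation with $m$. Using $m*\dot w=w+\dot m*w-m\,w(0)$ and $w=Lr+\bar\epsilon y$, we get
$$w=L\xi-\bar\epsilon\,\dot m*y+\omega,\qquad \xi_i=g_{j(i)}*r_i,\qquad \omega=m\,w(0)+m*d_0. \tag{12}$$

The key point is that $\xi\ge0$. Since $l_i^Ty\le r_i$, it follows that $y^TL\xi\le|r||\xi|$. Multiplying (12) by $y^T$ and using (9) yields
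$$|r|\le|\xi|+\frac{\bar\epsilon}{\rho^2}\,|\dot m|*|r|+\frac{|\omega|}{\rho}.$$
On every interval $[0,t]$, Young's inequality gives $\|\xi\|_2\le\gamma\|r\|_2$. As $\bar\epsilon\le\beta\rho^2$,
$$\frac{1-\gamma}{2}\|r\|_2\le\frac{\|\omega\|_2}{\rho}\le C|X(0)|.$$
By (9) and (11), $\int_0^\infty|X|^2dt\le C|X(0)|^2$.

We pass to exponential decay by the argument of Datko [11]. Since $|\dot X|\le C|X|$, the integral bound gives $|X(t)|\le C|X(0)|$. By time invariance, $|X(t)|\le C|X(u)|$ for $u\le t$. Integrating the square over $u$ gives $t|X(t)|^2\le C|X(0)|^2$. The unforced system therefore halves $|X|$ in a fixed time. Applying Gronwall's inequality on successive intervals of that length, we obtain for the forced system
$$|X(t)|\le Ce^{-ct}|X(0)|+C\int_0^te^{-c(t-u)}|d(u)|\,du. \tag{13}$$

Now return to (2)–(3), choose $s(0)=0$, and suppose that $\chi(0)\le R/4$. While $\max_i s_i\le R/2$, equation (10) keeps the segment from $q_i$ to $l_i(R-s_i)$ at distance at least $R/4$ from the origin. There $f$ is Lipschitz, so $|\Delta|\le Ce^{-ct}\chi(0)$. Then (13) gives
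$$|X(t)|\le C\big(e^{-ct}\chi(0)+\bar a\big).$$
For small $c_0$, this bound prevents any $s_i$ from reaching $R/2$, so the solution is global. Estimate (4) follows from (10) and the definition of $w$. ∎

### C. A Scalar Load-Sharing System

Let $\theta(t)\in\mathbb R^J$ be measurable, with nonnegative entries summing to one. Consider
$$\dot x=1-\sum_ju_j,\qquad \dot u_j=\kappa_j(\theta_jx-u_j). \tag{14}$$
For $\theta\equiv e_k$, this system has the exponentially stable equilibrium $(x,u)=(1,e_k)$.

**Lemma 1.** For each $k$ and $T_0>0$, there is a signal $\theta$ on $[-T_0,0]$ for which the solution starting from $(1,e_k)$ at time $-T_0$ satisfies
$$x(0)=1-\int_0^{T_0}g_k\,dt .$$

*Proof.* Put $\theta(-t)=e_j$, where $j$ is the least index maximizing $\sigma_j(t)$. Define
$$I(t)=m(t)x(-t)-\sum_j\sigma_j(t)u_j(-t)/\kappa_j .$$
Differentiation using (5) and (14) gives $\dot I=-m$. Hence
$$x(0)=I(0)=m(T_0)-\frac{\sigma_k(T_0)}{\kappa_k}+\int_0^{T_0}m\,dt=m(T_0)+\int_0^{T_0}\sigma_k\,dt .$$
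Since $\dot m=-\sigma_k-g_k$, this is the stated value. ∎

### D. Proof of Theorem 1(b)

Assume $\gamma>1$, so that $J\ge2$. After relabeling, choose $T_0$ with $\int_0^{T_0}g_1\,dt>1$. We turn a periodic solution of (14) that touches zero into a growing wave that travels around a finite team.

**Step 1: A periodic solution that touches zero.** Extend the signal of Lemma 1, for $k=1$, by $e_1$ on $(0,T-T_0)$, and then $T$-periodically. Set
$$\theta^\alpha=(1-\alpha)e_1+\alpha\theta,\qquad 0\le\alpha\le1 .$$
For large $T$, the period map of (14) based at $-T_0$ is a contraction, uniformly in $\alpha$. Its fixed point tends to $(1,e_1)$ as $T\to\infty$. Thus, for a fixed large $T$, the periodic solution $x^\alpha$ is continuous in $\alpha$ and satisfies
$$\min_t x^0>0>\min_t x^1 .$$

These properties survive two small changes. First, replace $\theta$ by an $L^1$-close trigonometric polynomial with strictly positive entries summing to one. A Fejér mean mixed with a little of the uniform vector will do. Second, replace the derivative $\partial$ in (14) by $\partial_\lambda=\partial+\lambda$, with a small $\lambda>0$.

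There is now an $\alpha\in(0,1)$ with $\min_t x^\alpha=0$. On $T$-periodic functions define
$$G_j=\partial_\lambda+\kappa_j(\partial_\lambda+\kappa_j)^{-1}.$$
The functions $\nu_j=\theta_j^\alpha x^\alpha$ are nonnegative and analytic, and they satisfy
$$\sum_jG_j\nu_j=1. \tag{15}$$
They have the same zero set $\mathcal Z$, which is nonempty and finite modulo $T$. Shift time so that $0\in\mathcal Z$.

**Step 2: Making the zero unique and nondegenerate.** Call a tuple $(\eta_j)$ of periodic functions *null* if $\sum_jG_j\eta_j=0$. We claim that the values and first two derivatives of all members of a null tuple can be prescribed freely at finitely many points.

Write $G_j=(A_j/B_j)(\partial_\lambda)$, where $A_j(p)=p^2+\kappa_jp+\kappa_j$ and $B_j(p)=p+\kappa_j$. For $j\ge2$ and any trigonometric polynomial $\zeta$, the choice
$$\eta_1=(A_jB_1)(\partial_\lambda)\zeta,\qquad \eta_j=-(A_1B_j)(\partial_\lambda)\zeta,$$
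with all other members zero, is null. The two cubics are coprime, because
$$A_j-A_1=(\kappa_j-\kappa_1)(p+1),\qquad A_1(-1)=1,\qquad A_k(-\kappa_k)=\kappa_k,\qquad \kappa_j\ne\kappa_1 .$$
At any point, the map from the derivatives of $\zeta$ of orders $0,\dots,5$ to those of $(\eta_1,\eta_j)$ of orders $0,1,2$ is therefore an invertible Sylvester matrix. Hermite interpolation and summation over $j$ prove the claim. For fixed points, the null tuple can be chosen of bounded degree and linear in the prescribed data.

Call a periodic function $\nu$ *tangent* if
$$\nu(0)=\dot\nu(0)=0<\ddot\nu(0),\qquad \nu(t)>0\ \text{ for }t\notin T\mathbb Z .$$
Among functions with $\nu(0)=\dot\nu(0)=0$, this property is open in $C^2$.

Take a null tuple whose members have data $(0,0,1)$ at $0$ and $(1,0,0)$ at the other points of $\mathcal Z$. Adding a small positive multiple of it makes every $\nu_j$ tangent and preserves (15).

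Next truncate the Fourier series at a high order. This preserves (15) and changes each $\nu_j$ little in $C^2$. Restore $\nu_j(0)=\dot\nu_j(0)=0$ with a small null tuple.

We now have tangent functions $\nu_j$ satisfying (15) in the space $E$ of real trigonometric polynomials up to some degree. We take this degree large enough that $E$ also contains null tuples with arbitrary data at $0$.

**Step 3: A positively spanning family.** Give $E$ the inner product $\langle z,z'\rangle=T^{-1}\int_0^Tzz'\,dt$. The shifts $S_tz=z(\cdot+t)$ are orthogonal maps of $E$. For $z\in E$, define
$$H_z=\frac1T\int_0^T z(t)_+\,S_tz\,dt\ \in E .$$
Let $\mathcal C$ be the convex cone generated by all the vectors $G_jH_z$. We show that $\mathcal C=E$.

Taking $z=1$ shows that $1\in\mathcal C$. If $\nu\in E$ is tangent and $z=\delta-\nu$, the support of $z_+$ shrinks to $\{0\}$ as $\delta\downarrow0$. Thus $H_z$, divided by the mean of $z_+$, tends to $-\nu$. Hence $-G_j\nu\in\overline{\mathcal C}$ for every $j$.

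Let $F\in E$. The operator $G_1$ is invertible on $E$, since $A_1$ is Hurwitz. By Step 2, we can therefore write $F=\sum_jG_j\eta_j$ with $\eta_j\in E$ and $\eta_j(0)=\dot\eta_j(0)=0$. For large $K$, every $K\nu_j-\eta_j$ is tangent, and (15) gives
$$F=K\cdot1-\sum_jG_j(K\nu_j-\eta_j)\in\overline{\mathcal C}.$$
A dense convex subset of a finite-dimensional space is the whole space, so $\mathcal C=E$.

There is consequently a finite family $(z_a,j(a))$, $a\in\mathcal A$, for which the vectors $F_a=G_{j(a)}H_{z_a}$ positively span $E$. Enlarge it so that the $z_a$ include an orthonormal basis of $E$ and its negatives. Writing $-\sum_aF_a$ as a nonnegative combination of the $F_a$ gives weights
$$\mu_a^0>0,\qquad \sum_a\mu^0_aF_a=0. \tag{16}$$
Choose an affine subspace $\mathcal M\subset\mathbb R^{\mathcal A}$ through $\mu^0$ on which $\mu\mapsto\sum_a\mu_aF_a$ is a bijection onto $E$.

**Step 4: A periodic wave with finitely many shifts.** For a positive integer $Q$, put $h=T/Q$ and
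$$\Phi_a(y)=\frac1Q\sum_{k=1}^Q\langle S_{kh}z_a,y\rangle_+\,S_{kh}z_a,\qquad W(y)=\bar\epsilon y+\sum_a\mu_a\Phi_a(y).$$
Each $\Phi_a$ is monotone, and those belonging to the signed basis sum to the identity. Hence $W$ is strongly monotone and has a Lipschitz inverse, uniformly in $Q$, in $\bar\epsilon\le1$, and in $\mu$ near $\mu^0$.

Consider the following system for $X=(w,(u_a))\in E\times E^{\mathcal A}$:
$$\dot w=-\lambda w-\sum_a\mu_au_a,\qquad \dot u_a=-\lambda u_a+\kappa_{j(a)}\big(\Phi_a(W^{-1}w)-u_a\big). \tag{17}$$
Its vector field is uniformly Lipschitz and vanishes at zero. Its flow $\varphi_t$ commutes with $S_h$.

Let $y_0\in E$ represent evaluation at zero, so that $\langle z,y_0\rangle=z(0)$. Then $\Phi_a(y_0)$ is a Riemann sum for $H_{z_a}$. For $(\mu,u)\in\mathcal M\times E^{\mathcal A}$ with $\mu$ near $\mu^0$, define
$$X=(W(y_0),u),\qquad \Psi(\mu,u)=\frac{S_hX-\varphi_h(X)}{h}.$$
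As $Q\to\infty$ and $\bar\epsilon\to0$, this continuous map converges locally uniformly to
$$\Psi_\infty(\mu,u)=\Big(\sum_a\mu_a(\partial_\lambda H_{z_a}+u_a),\ \ \big((\partial_\lambda+\kappa_{j(a)})u_a-\kappa_{j(a)}H_{z_a}\big)_{a}\Big).$$

By (16), $\Psi_\infty$ vanishes at $(\mu^0,u^0)$, where $u_a^0=\kappa_{j(a)}(\partial_\lambda+\kappa_{j(a)})^{-1}H_{z_a}$. Its Jacobian there is block triangular. The diagonal blocks are $\mu'\mapsto\sum_a\mu'_aF_a$, on the tangent space of $\mathcal M$, and the operators $\partial_\lambda+\kappa_{j(a)}$. All are invertible.

By invariance of the Brouwer degree, $\Psi$ has a zero in a fixed small closed ball about $(\mu^0,u^0)$ for all large $Q$ and all small $\bar\epsilon$. The corresponding solution of (17) satisfies $X(t+h)=S_hX(t)$, so it is $T$-periodic. Put $y(t)=W^{-1}w(t)$.

**Step 5: The team.** For $i=(a,k)$, let $b_i=\sqrt{\mu_a/(2Q)}\,S_{kh}z_a$. Fix $Q$ large enough for Step 4 and for $|b_i|<1$ to hold throughout the ball. To each $i$ assign two robots of type $j(a)$, with unit directions
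$$l_i^\pm=\Big(b_i,\ \pm\sqrt{1-|b_i|^2}\;e_i\Big)\in E\times\mathbb R^{|\mathcal A|Q}.$$

These directions positively span. Indeed, consider a nonzero vector $(y,\zeta)$. If $y\ne0$, some $\langle b_i,y\rangle$ is positive, and otherwise some $\zeta_i$ is nonzero. In either case one of $l_i^\pm$ has a positive inner product with $(y,\zeta)$. By compactness of the ball, $\rho\ge\rho_0$ for some $\rho_0>0$ independent of $\epsilon$.

Applying (8) with the multiplier $(y(t),0)$ shows that the QP assigns $\langle b_i,y(t)\rangle_+$ to both robots of pair $i$ when the demand is $(w(t),0)$. Give both robots the periodic solution $s_i\ge0$ of
$$\dot s_i=-\lambda s_i+\kappa_{j(a)}\big(\langle b_i,y\rangle_+-s_i\big).$$
For each $a$, the functions $2\sum_ks_{(a,k)}b_{(a,k)}$ and $\mu_au_a$ are periodic solutions of the same stable linear equation. They are therefore equal, and $Ls=(\sum_a\mu_au_a,0)$.

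By (17) and homogeneity, $e^{\lambda t}\big((w(t),0),s(t)\big)$ solves (11) with $d=0$. Since $y(0)=y_0\ne0$, the periodic function $s$ is not identically zero, and $e^{\lambda t}s(t)$ is unbounded. Section IV-A gives instability. ∎

### E. Proof of Theorem 2

Part (a) holds because $g_1\equiv0$.

For part (b), put $b=\sqrt{\psi_0/(1-\psi_0)}<1$ and $M(t)=(1-bt)e^{-t}$. Then $M(0)=1$ and $\int_0^\infty M\,dt=1-b$. For $\kappa_j=1+a$, direct integration gives
$$e^t(\dot M+P_jM)=\frac{(1+a)(a+b)}{a^2}(1-e^{-at})-\frac ba\,t-1-b .$$
The right side is largest when $e^{at}=(1+a)(1+a/b)$. There it equals
$$b\,\psi(a)+\frac1b\,\psi(a/b)-b\ \le\ \Big(b+\frac1b\Big)\psi_0-b=0 .$$
Thus $\Gamma_j=-\dot M-P_jM$ is nonnegative for every $j$.

Take the solution in Lemma 1, and extend it to $t<-T_0$ by the equilibrium, with $\theta=e_k$. Convolving the first equation of (14) with $M$ over the whole past gives
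$$x=1-b+\sum_j\Gamma_j*(\theta_jx).$$
Hence $x\ge1-b$ as long as its past is nonnegative. It therefore has no first zero, and $x(0)\ge1-b$. Lemma 1 now gives $\int_0^{T_0}g_k\,dt\le b$ for all $k$ and $T_0$, which proves (b).

For part (c), let $\kappa_1=\kappa$ and $\kappa_2=1/\tau$. Since $|\sigma_j(t)|\le\sup_{[0,t]}|m|$, both $m$ and $\dot m$ are bounded on bounded intervals, uniformly in $\kappa$. Hence $|\sigma_1-m|\le e^{-\kappa t}+C/\kappa$ there. By Gronwall's inequality, $(m,\sigma_2)$ converges locally uniformly to the solution of
$$\dot m=-\max\{m,\sigma\},\qquad \tau\dot\sigma=m-\sigma,\qquad (m,\sigma)(0)=(1,0).$$
Moreover, $g_1$ converges locally in $L^1$ to $(\sigma-m)_+=\tau(-\dot\sigma)_+$.

Initially $m=e^{-t}$ and $\sigma=(e^{-t/\tau}-e^{-t})/(\tau-1)$. These functions meet at the value $m_1=\tau^{-\tau/(\tau-1)}$, where $\dot\sigma=0$. Afterwards $\tau\ddot\sigma+\dot\sigma+\sigma=0$ for half an oscillation. During that time, $\sigma$ falls from $m_1$ to $-m_1e^{-\pi/\sqrt{4\tau-1}}$. Multiplying this fall by $\tau$ gives (7).

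At $\tau=6$, the two factors in (7) exceed $0.69$ and $1.5$, so their product exceeds $1$. ∎

### F. Proof of Theorem 3

The mechanism is as follows. A very slow robot pushes the object into the other two, which respond at slightly different speeds and set it oscillating between them. Each of their pushes has a component toward the slow robot. The resulting error makes the slow robot push harder in the next cycle.

**Step 1: Coordinates.** Write $w=x_1l_1+x_2l_2$. Since $l_1+l_2+l_3=0$, equation (8) forces some entry of $r$ to vanish. By (9), $|Lr-w|\le\bar\epsilon|w|/\rho^2$. Hence, as $\epsilon\to0$, the map $\phi$ converges locally uniformly to
$$r_3=\max\{0,-x_1,-x_2\},\qquad r_1=x_1+r_3,\qquad r_2=x_2+r_3 .$$
We first use this limiting allocation.

Let $k_{p,i}/k_v=\alpha_ih^2$, with $\alpha_1=1$ and $\alpha_2=1+\mu$. Multiplying time and $(x_1,x_2)$ by $h$ turns (11), with $d=0$, into
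$$\dot x_i=s_3-s_i\quad(i=1,2),\qquad \dot s_i=\alpha_i(r_i-hs_i)\quad(i=1,2,3). \tag{18}$$
Put $Y=(x_1,x_2,s_1,s_2)$ and $B_\delta=\{Y:|Y|\le\delta,\ s_1,s_2\ge0\}$.

*Claim.* There are $\mu,\delta,h>0$ such that, for $\alpha_3=0$ and $s_3\equiv1$, every solution starting in $B_\delta$ has a time $t^*$ with
$$|Y(t^*)|<\delta,\qquad \int_0^{t^*}(r_3-h)\,dt>0. \tag{19}$$

Steps 2–4 prove the claim. Their constants are independent of small $h$ and of the initial point.

**Step 2: The oscillation of robots 1 and 2.** Put $a=x_1-x_2$, $v=s_2-s_1$ and $b=hs_1$. While $x_2\le0$, we have $r_1=a_+$, $r_2=a_-$ and $r_3\ge-x_2$. Then $Z=(a,v,b)$ satisfies
$$\dot a=v,\qquad \dot v=-a_++\alpha_2a_--\alpha_2hv-\mu b,\qquad \dot b=h(a_+-b). \tag{20}$$
For
$$V=v^2+a_+^2+\alpha_2a_-^2+\tfrac12b^2+2\mu ab+hav,$$
differentiation along (20) gives
$$\dot V=-h\,(a^2+v^2+b^2-a_+b)+O\big(h(\mu+h)|Z|^2\big).$$
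Fix a small $\mu>0$. For all small $h$, both $V$ and $-\dot V/h$ lie between constant positive multiples of $|Z|^2$. Thus every solution of (20) satisfies
$$ce^{-Cht}|Z(0)|\le|Z(t)|\le Ce^{-cht}|Z(0)|. \tag{21}$$

**Step 3: Starting the oscillation.** For $h=0$ and $Y(0)=0$, the solution of (18) is
$$x_i=\frac{\sin(\sqrt{\alpha_i}\,t)}{\sqrt{\alpha_i}},\qquad s_i=1-\cos(\sqrt{\alpha_i}\,t),\qquad i=1,2,$$
up to time $\pi/\sqrt{\alpha_2}$. At that time $x_1>0$, $x_2=0$, $\dot x_2=-1$ and $s_2=2$.

Fix a slightly later time $t_0$. By continuous dependence, there is $\delta>0$ such that, for all $Y(0)\in B_\delta$ and all small $h$,
$$x_2(t_0)<0,\qquad a(t_0)\ge c,\qquad s_2(t_0)\ge\tfrac32,\qquad |Y(t_0)|\le C .$$

**Step 4: The return.** Measure time from $t_0$, and continue $Z$ by (20) for all $t\ge0$. Define $s_2=v+b/h$, which satisfies $\dot s_2=\alpha_2(a_--hs_2)$, and continue $x_2$ by $\dot x_2=1-s_2$. This is the solution of (18) up to the first zero $t_1$ of $x_2$.

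Let $\eta$ be small and $h\le\eta$. On $[0,\eta/h]$, equations (20) and (21) give
$$|b|\le C\eta,\qquad c\le|(a,v)|\le C,\qquad \ddot a=-a_++\alpha_2a_-+O(\eta),$$
with constants independent of $\eta$. Every nonzero solution of $\ddot a=-a_++\alpha_2a_-$ takes negative values and has period $\pi+\pi/\sqrt{\alpha_2}<2\pi$. By compactness and continuous dependence, $\int a_-\,dt\ge c$ over each subinterval of length $2\pi$ when $\eta$ is small. Hence, fixing a small $\eta$,
$$s_2(t)\ge e^{-\alpha_2\eta}\Big(\tfrac32+c\Big\lfloor\frac{t}{2\pi}\Big\rfloor\Big)\ge1+c't,\qquad 0\le t\le\eta/h,$$
for some $c'>0$. Thus $x_2$ decreases on this interval, and $x_2(\eta/h)\le-c/h^2$.

We have $\dot x_2\le1$ because $s_2\ge0$, and $\int_0^\infty s_2\,dt\le C/h^2$ by (21). Therefore
$$\frac{c}{h^2}\le t_1\le\frac{C}{h^2},\qquad \int_0^{t_1}r_3\,dt\ge\int_0^{t_1}(-x_2)\,dt\ge\frac{c}{h^4}.$$
Since $x_2(t_1)=0$, estimate (21) also gives $|Y(t_1)|\le Ch^{-1}e^{-c/h}$. For small $h$, both inequalities in (19) follow, with $t^*=t_0+t_1$ in the original clock. This proves the claim.

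**Step 5: Repeated growth.** Fix $\mu$, $\delta$ and $h$. By compactness, finitely many values of $t^*$ serve all of $B_\delta$, with uniform margins in (19).

Now fix a sufficiently small $\alpha_3>0$, and take $s_3(0)=1$. By continuous dependence, each $Y(0)\in B_\delta$ has one of these times for which
$$|Y(t^*)|\le\delta-c,\qquad s_3(t^*)=1+\alpha_3\int_0^{t^*}(r_3-hs_3)\,dt\ge1+c .$$
With a smaller $c$, these inequalities persist for all nearby gain triples and all small $\epsilon>0$.

Dividing the state at $t^*$ by $s_3(t^*)$ restores $Y\in B_\delta$ and $s_3=1$. By homogeneity the argument repeats indefinitely, so $s_3$ is unbounded. Section IV-A gives instability. ∎

## V. Numerical Example

We evaluate the conditions for the three equally spaced robots of [1], which uses $k_v=0.5$ and either $k_p=1$ or $k_p=0.1$. The numbers below come from the formulas above, not from simulation.

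As $\epsilon\to0$, each component of $\phi$ tends to a map with Lipschitz constant $2/\sqrt3$. Since $L_f\ge k_f$, condition (1) requires in this limit at least
$$k_p\ge4\sqrt3\,k_v\approx3.46 .$$
Neither gain meets this requirement. Both have $\gamma=0$, so both give tracking for small $\epsilon$. This conclusion is local and does not describe the particular trajectories simulated in [1].

Now keep $k_v=0.5$ and allow unequal gains. If every $k_{p,i}\ge1$, Theorem 2(b) gives $\gamma<0.67$, so every such team tracks for small $\epsilon$.

Robots that all have $k_{p,i}=1/12$ also track for small $\epsilon$. However, mixing that type with a sufficiently fast type gives $\gamma>1.06$ by (7). By Theorem 1, there is then a team that tracks with the common gain $1/12$ and becomes unstable when some of its robots are made faster.

## VI. Conclusions

We have determined, apart from the boundary case $\gamma=1$, which finite sets of position gains give local tracking for every team under the QP controller of [1] with small regularization. The criterion involves neither the team size nor a Lipschitz constant of the QP. Equal gains need no lower bound, and unequal gains are sufficient when each exceeds the velocity gain. Some restriction on unequal gains is already necessary for three robots in the plane.

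The best constant $\kappa^*$ in a team-independent rule $k_{p,i}>\kappa^*k_v$ lies in $[1/6,1]$, and its value remains open. The exact condition for teams confined to two or three dimensions is also open, and it may be weaker than $\gamma<1$.
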